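# Prediction Sets under Unknown Covariate Shift: Confidence Error, Bias and Gaussian Deficiency Are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unknown covariate shift, informative prediction sets typically reach their nominal confidence level only asymptotically. We characterize how accurately this level can be attained, for an arbitrary class of covariate distributions and any outcome class closed under label noise. Up to logarithmic factors, three quantities coincide:

- the smallest confidence error of any root-$n$ procedure;
- $\sqrt n$ times the smallest bias of a concentrated estimator of the miscoverage;
- the Le Cam deficiency with respect to a Gaussian location experiment.

The equivalence also holds for confidence bounds on treatment effects and related functionals. It rests on two black-box reductions. The first makes any concentrated estimator Gaussian up to an error smaller than every power of $n$, with no first-order loss of efficiency. The second turns any accurate confidence bound into a nearly unbiased estimator. For sparse models with $k$ covariates, we deduce a sharp transition. Accuracy of every order is possible when $k\le n^{1-\epsilon}$, whereas for $k\ge n^{1+\epsilon}$ no procedure has a better exponent than the product bias dictates.

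## 1 Introduction

A probably approximately correct (PAC) prediction set has miscoverage at most $\alpha$ with confidence $1-\delta$ over the calibration data. Without distribution shift, order statistics provide this guarantee (Wilks, 1941; Vovk, 2013). Under covariate shift, finite-sample guarantees survive if the likelihood ratio is known (Tibshirani et al., 2019; Park et al., 2022; Pournaderi, 2026). If it is unknown, distribution-free sets are uninformative, and one turns to semiparametric asymptotics (Qiu, Dobriban and Tchetgen Tchetgen, 2023; Yang et al., 2024).

The value of an asymptotic guarantee depends on how close the actual confidence level is to the nominal one. Qiu, Dobriban and Tchetgen Tchetgen (2023), henceforth QDT, bounded this discrepancy for Wald bounds built on general asymptotically linear estimators. Their bound has three terms, due to nonlinearity, variance estimation and non-normality. They conjectured that nuisance bias is the main obstacle for a wide range of efficient estimators. They also pointed out that no theory explains how to improve coverage in such problems.

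Later work gives Berry–Esseen bounds for particular debiased estimators (Chernozhukov, Newey and Singh, 2023; Qiu, 2025). In smooth finite-dimensional problems, bootstrap iteration removes successive Edgeworth terms (Beran, 1987; Hall, 1992). Hall and Jing (1995) studied worst-case coverage error for a mean, and Calonico, Cattaneo and Farrell (2022) optimized it over Wald-type local polynomial intervals. Kuchibhotla, Balakrishnan and Wasserman (2023) showed that honest inference is qualitatively equivalent to vanishing median bias. To our knowledge, no earlier result identifies the best accuracy over all procedures in a general semiparametric model.

We give such a result in Theorem 1. It proves a precise form of the conjecture of QDT, together with a converse, and it assumes no smoothness, entropy bound or Edgeworth expansion. There are two main ingredients.

1. **Every error other than bias can be removed** (Theorem 2). From any concentrated estimator we build a studentized statistic that is Gaussian up to total variation $O(n^{-a})$ for every $a$. It is centered at the mean of the original estimator at a slightly smaller sample size.
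2. **Bias cannot be circumvented** (Theorem 3). From any root-$n$ confidence bound with coverage error $\Delta$ at a single level, we build an estimator with bias $O(\Delta/\sqrt n)$, using polylogarithmically more data.

For bounded means, intervals with finite-sample validity and efficient width are known (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026), and recently also with exact coverage (*Leave-One-Out Testing by Betting*, arXiv:2612.40567). Applied to batch estimates, such intervals offer another route from small bias to accurate coverage. They yield neither a Gaussian statistic nor the converse.

Our first construction combines two existing devices: the Poisson product estimator of an exponential (Beskos et al., 2006), and the rounding of a signed kernel to a Markov kernel (Lou, Bresler and Pananjady, 2024). The second estimates the terms of a power series from independent samples, as in higher-order bias correction (Robins et al., 2008).

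Section 2 defines the problem and Section 3 states the equivalence. Sections 4 and 5 present the two reductions, and Section 6 treats sparse models. All proofs are in the Supplementary Material.

## 2 Problem setup and assumptions

### 2.1 Basic setting

Let $A=1$ indicate the source population and $A=0$ the target population. Let $X$ be the covariate and $S=s(X,Y)$ a fixed score. We observe $n$ independent copies of $O=(A,X,AS)$. The law of $S$ given $X$ is the same in both populations. For the prediction set $C_\tau(x)=\{y:s(x,y)\ge\tau\}$, write
$$\mathcal E_\tau(x)=\Pr(S<\tau\mid X=x),\qquad \Psi_\tau=\mathbb E[\mathcal E_\tau(X)\mid A=0].$$

A model is specified by a set $\mathcal D$ of laws of $(A,X)$ and a class $\mathcal F$ of $[0,1]$-valued functions of $x$.

**Condition 1** (Overlap). For some $c\in(0,1/2]$, every law in $\mathcal D$ has $\pi=\Pr(A=1)\in[c,1-c]$ and target-to-source likelihood ratio $w\le1/c$.

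**Condition 2** (Closure under label noise). If $h\in\mathcal F$ and $\lambda\in[0,1]$, then $\lambda h$ and $\lambda h+1-\lambda$ belong to $\mathcal F$.

Condition 2 holds for classes defined by bounds on derivatives, by monotonicity or by sparsity, and for the class of all functions. Any class can be enlarged to satisfy it by adding two scalar parameters. Nothing else is assumed about $\mathcal D$ or $\mathcal F$.

The *score model* $\mathcal P$ contains all distributions for which the law of $(A,X)$ is in $\mathcal D$, every $\mathcal E_\tau$ is in $\mathcal F$, and $\tau\mapsto\Psi_\tau$ is continuous.

The *binary model* $\mathcal M$ describes a single threshold. Its observations are $(A,X,AZ)$ with $Z\in\{0,1\}$. The law of $(A,X)$ is in $\mathcal D$, and $\mathcal E(x)=\mathbb E[Z\mid X=x,A=1]$ is in $\mathcal F$. The parameter is $\Psi=\mathbb E[\mathcal E(X)\mid A=0]$. Its nonparametric canonical gradient (Hahn, 1998; QDT) is
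$$D=\frac A\pi\,w(X)\{Z-\mathcal E(X)\}+\frac{1-A}{1-\pi}\{\mathcal E(X)-\Psi\}.$$
We write $D_\tau$ when $Z=1\{S<\tau\}$.

### 2.2 Procedures and their accuracy

Fix $\alpha,\delta\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\delta)$. Procedures may be randomized.

All asymptotic statements are uniform over the model. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbol $\tilde O$ hides powers of $\log n$.

**Definition 1.** A *rule* returns thresholds $\hat\tau_1\le\hat\tau_2$ and a number $\hat p\in[0,1]$. At a new point it uses $C_{\hat\tau_2}$ with probability $\hat p$, and $C_{\hat\tau_1}$ otherwise. Its miscoverage is
$$M=(1-\hat p)\Psi_{\hat\tau_1}+\hat p\,\Psi_{\hat\tau_2}.$$
The rule is *root-$n$* if $\sqrt n(M-\alpha)=O_p(1)$ and $\Psi_{\hat\tau_2}-\Psi_{\hat\tau_1}=o_p(1)$. Its *confidence error* is
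$$\sup_{P\in\mathcal P}\big|\Pr(M\le\alpha)-(1-\delta)\big|.$$
A confidence upper bound (CUB) $U$ is *root-$n$* if $\sqrt n(U-\Psi)=O_p(1)$. Its confidence error is $\sup_{P\in\mathcal M}|\Pr(\Psi\le U)-(1-\delta)|$.

Ordinary threshold rules have $\hat\tau_1=\hat\tau_2$. As in Theorems 3 and 4 of QDT, errors in both directions count. Some constraint such as the root-$n$ property is needed, since a coin toss between the empty set and the full set has no confidence error.

**Definition 2.** An estimator $\hat\psi_n$ is *concentrated* if, for some constant $C_0\ge1$,
$$|\hat\psi_n|\le C_0,\qquad n\,\mathbb E(\hat\psi_n-\Psi)^2\le C_0,\qquad \sqrt n\,|\hat\psi_n-\Psi|\le(\log n)^{C_0}\ \text{ w.o.p.}$$
Its *bias* is $\sup_P|\mathbb E\hat\psi_n-\Psi|$.

Let $\mathbb G_nD=n^{-1/2}\sum_iD(O_i)$, and let $\tau_0$ solve $\Psi_{\tau_0}=\alpha$. We use the word *efficient* for first-order equivalence to the Wald procedure with the true nuisance functions:

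- an estimator is efficient if $\sqrt n(\hat\psi_n-\Psi)-\mathbb G_nD\to0$ in $L^2$;
- a CUB is efficient if $\sqrt n(U-\Psi)=\mathbb G_nD+z\|D\|_2+o_p(1)$;
- a root-$n$ rule is efficient if $\sqrt n(\alpha-M)=\mathbb G_nD_{\tau_0}+z\|D_{\tau_0}\|_2+o_p(1)$.

## 3 Overview and main result

**Theorem 1** (Main result). *Assume Conditions 1 and 2, and let $\kappa>1/2$. The following are equivalent.*

1. *Some root-$n$ rule has confidence error $\tilde O(n^{1/2-\kappa})$ over $\mathcal P$.*
2. *Some root-$n$ CUB has confidence error $\tilde O(n^{1/2-\kappa})$ over $\mathcal M$.*
3. *Some concentrated estimator has bias $\tilde O(n^{-\kappa})$ over $\mathcal M$.*
4. *For some constant $\sigma>0$ and some statistic $T_n$,*
$$\sup_{P\in\mathcal M}d_{\rm TV}\big(\mathrm{Law}(T_n),\,N(\Psi,\sigma^2/n)\big)=\tilde O(n^{1/2-\kappa}).$$

*If the estimator in (3) is efficient, then the rule in (1) and the CUB in (2) can be chosen efficient. Moreover, (2), (3) and (4) are equivalent for every i.i.d. model and functional satisfying Condition 3 of Section 5.*

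Statement (4) bounds the deficiency (Le Cam, 1964) of the sampling experiment with respect to a Gaussian location experiment. Thus accuracy of one bound at one level already implies that every procedure for a normal mean can be imitated with that accuracy.

The relevant bias is the *signed* mean error of the best estimator. It can be far smaller than the product of the two nuisance errors, as Section 6 illustrates.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

- *(a) Whether (1) or (2) holds does not depend on $\alpha$ or $\delta$.*
- *(b) If (2) holds, there is a two-sided interval of length $O(n^{-1/2})$ with coverage error $\tilde O(n^{1-2\kappa})$.*
- *(c) If two functionals on one model each satisfy Condition 3 and (2), then their sum and their difference satisfy (2).*

Part (c) is a statement of Behrens–Fisher type. It is hard to combine two confidence bounds directly without losing accuracy, but biases simply add.

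## 4 PredSet-Gauss

### 4.1 Making a sample mean Gaussian

Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $\mu$, and let $N\sim\mathrm{Poisson}(K)$ be independent of them. Put $a_k=\xi_k/\sqrt K$ and define
$$q(x)=\prod_{k=1}^N\Big(1-a_k\frac{d}{dx}\Big)\varphi(x).\tag{1}$$
This function integrates to one. Its expectation is the shifted Gaussian density $\varphi(x-\sqrt K\mu)$, whatever the higher moments of $\xi_1$. It can take negative values, but the next lemma shows that its negative part is tiny.

**Lemma 1.** *Suppose $|\xi_1|\le B$ and $\mathbb E\xi_1^2\le1-\gamma$, where $B\ge1$ and $\gamma\in(0,1)$. Draw $W$ from the density proportional to $q_+=\max(q,0)$. For universal constants $C,c_1>0$,*
$$d_{\rm TV}\big(\mathrm{Law}(W),N(\sqrt K\mu,1)\big)\le\varrho:=C\gamma^{-1/2}\exp\{-c_1\gamma^2(K/B^2)^{1/3}\}.$$
*Moreover, with $\Gamma=\sum_{k\le N}a_k$ and $v^2=(1-\sum_{k\le N}a_k^2)_+$,*
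$$\Pr(|W-\Gamma|>rv)\le3\Phi(-r)+\varrho\qquad\text{for all }r>0.$$

No non-lattice or Cramér condition is required.

### 4.2 Making an estimator Gaussian

Let $\hat\psi_m$ be a concentrated estimator based on $m$ observations. Set $L=\log m$, $K=\lceil L^{4C_0+20}\rceil$ and $K_0=\lceil K/L\rceil$.

**Algorithm 1** (uses $n=(K+2K_0)m$ observations).

1. Split the data into batches of size $m$ and evaluate $\hat\psi_m$ on each.
2. From $K_0$ pilot batches, compute the mean $\tilde\psi$ and the variance $\tilde V$ of the estimates. Put $\hat\sigma^2=m\tilde V+3/L$.
3. For the other batches, truncate $\sqrt m(\hat\psi^{(k)}_m-\tilde\psi)$ to $[-3L^{C_0},3L^{C_0}]$ and divide by $\hat\sigma$. Call the results $\xi_k$.
4. Draw $W$ as in Lemma 1, setting $W=0$ if $N>K+K_0$.
5. Return $\hat e=\hat\sigma/\sqrt{Km}$ and $T=\tilde\psi+\hat eW$.

**Theorem 2** (Gaussianization). *Consider any i.i.d. model, any bounded functional $\Psi$ and any concentrated estimator. Let $G\sim N(0,1)$ be independent of $\hat e$.*

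- *(a) The total variation distance between $\big(\hat e,(T-\mathbb E\hat\psi_m)/\hat e\big)$ and $(\hat e,G)$ is negligible. This remains true if $\hat\sigma^2$ is replaced by the constant $C_0+1$.*
- *(b) With overwhelming probability, $\hat\sigma^2=m\operatorname{Var}(\hat\psi_m)+O(1/L)$.*
- *(c) $T=K^{-1}\sum_{k\le K}\hat\psi_m^{(k)}+o_p(n^{-1/2})$.*

Writing $\beta=\mathbb E\hat\psi_m-\Psi$, we obtain
$$\Pr(\Psi\le T+z\hat e)=\mathbb E\,\Phi(z+\beta/\hat e)+\text{negligible}.\tag{2}$$
Compared with Theorem 3 of QDT, the variance and Berry–Esseen terms have disappeared. The remainder enters through its signed mean, and not through the square root of its mean absolute value.

### 4.3 Selection of thresholds

A black-box estimator of $\Psi_\tau$ need not be monotone in $\tau$. We therefore interpolate between two nearby thresholds. Now let $L=\log n$ and $\epsilon=L^{C_0+2}/\sqrt n$.

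**Algorithm 2** (PredSet-Gauss).

1. Take as candidate thresholds the source scores among the first $\lceil n/L\rceil$ observations.
2. Estimate $\Psi_\tau$ at each candidate from the next $\lceil n/L\rceil$ observations. Let $\hat\tau_1$ and $\hat\tau_2$ have the estimates closest to $\alpha-\epsilon$ and $\alpha+\epsilon$.
3. Split the remaining data in half. Apply Algorithm 1 to half $j$ with $Z=1\{S<\hat\tau_j\}$, obtaining $(T_j,\hat e_j)$.
4. Let $\hat p$ solve $Q(p)=\alpha$, where
$$Q(p)=(1-p)T_1+pT_2+z\{(1-p)^2\hat e_1^2+p^2\hat e_2^2\}^{1/2}.$$

Here and below, a procedure returns an arbitrary default whenever one of its steps is undefined.

## 5 From accurate coverage to small bias

The converse requires that the statistician can move the parameter by corrupting the data.

**Condition 3** (Shrinkable functional). The functional $\Psi$ takes values in $[0,1]$. There are known Markov kernels $\Lambda_0,\Lambda_1$ on the sample space such that, for $P\in\mathcal M$, $\lambda\in(0,1)$ and $j\in\{0,1\}$,
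$$P_{\lambda,j}=\lambda P+(1-\lambda)P\Lambda_j\in\mathcal M,\qquad \Psi(P_{\lambda,j})=\lambda\Psi(P)+(1-\lambda)j.$$

In the binary model, $\Lambda_j$ overwrites $Z$ by $j$, so Condition 2 implies Condition 3. The same kernels work for longitudinal G-computation means. For a rescaled average treatment effect with binary outcome, one overwrites $Y$ by $A$ or by $1-A$. In each case, only the outcome regression class must satisfy Condition 2.

**Theorem 3** (Debiasing from a confidence bound). *Assume Condition 3 and let $L=\log m$. Let $U$ be a CUB based on $m$ observations, with confidence error $\Delta\le L^{-7}$. Suppose that, for a constant $R\ge1$,*
$$\inf_{P\in\mathcal M}\Pr(\sqrt m\,|U-\Psi|\le R)\ge3/4.$$
*Then there is a concentrated estimator based on $n\asymp mL^{14}$ observations whose bias is at most $C\Delta/\sqrt m$ plus a negligible term. The constants do not depend on $\mathcal M$.*

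An accurate bound makes $\Psi$ nearly a quantile of the law of $U$. That law may be irregular, and smoothing it with independent noise would move the quantile. We instead corrupt each observation with a random probability $1-\lambda$ and divide the resulting bound by $\lambda$. Coverage is preserved. Given the corrupted data, $\lambda$ still has a Beta law with spread of order $m^{-1/2}$. This gives an analytic estimating equation, whose root can be estimated with negligible bias.

**Remark 1.** Condition 3 cannot simply be dropped. Take Bernoulli($\theta$) data with $\theta\in[1/4,3/4]$, and let $\Psi=\theta+(\theta-1/2)_+$. The randomized binomial bound of Stevens (1950) gives a root-$n$ CUB with no confidence error. However, the mean of any estimator is a polynomial of degree at most $n$ in $\theta$. By Bernstein's theorem on approximating $|x|$, its bias is at least of order $1/n$.

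**Remark 2.** Each reduction keeps the model fixed and changes the sample size by a power of $\log n$. Its constants do not otherwise depend on the model. The reductions therefore apply to models that grow with $n$.

## 6 High-dimensional sparse setting

Let $X\in\{-1,1\}^k$, and let its source distribution have a density in $[c,1/c]$ with respect to the uniform distribution. Assume Condition 1. Let $w$ and the members of $\mathcal F$ range over affine functions of at most $d$ unknown coordinates. Put $d=\lceil n^a\rceil$ and $k=\lceil n^b\rceil$, where $0\le a<1/2$ and $b>a$.

**Theorem 4** (Transition at $k\approx n$).

- *(a) If $b<1$, there are an efficient rule and an efficient CUB with negligible confidence error.*
- *(b) If $b>1$, there are an efficient rule and an efficient CUB with confidence error $\tilde O(d/\sqrt n)$. For large $n$, every root-$n$ rule or CUB has confidence error at least a constant multiple of $d/(\sqrt n\log^{14}n)$.*

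Efficient estimation is possible in both regimes, so first-order theory does not detect this transition. When $b>1$, a single unknown relevant covariate already prevents any exponent better than $1/2$. No bootstrap or analytic correction can change this.

## 7 Conclusion

We have shown that calibrating a prediction set, removing the bias of an estimator and simulating a Gaussian observation are the same problem up to logarithmic factors. Any bias correction that yields a concentrated estimator therefore yields a coverage correction of the same order. Under Condition 3, any lower bound on the bias of such estimators limits all root-$n$ inference.

The reductions are theoretical. They use randomization and large powers of $\log n$ that we have not optimized, and we make no claim about moderate samples. The estimator in Theorem 3 has the root-$n$ rate, but we have not shown that it inherits efficiency from the bound. For two-sided intervals, Corollary 1(b) gives only an upper bound.

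# Supplementary Material

## S1 Proofs

Constants $C$ and $c'$ may change from line to line.

### S1.1 The signed Gaussian kernel (Lemma 1)

**Step 1: the mean of $q$.** For $\zeta=y+iu$, integration by parts gives
$$\hat q(\zeta):=\int e^{\zeta x}q(x)\,dx=e^{\zeta^2/2}\prod_{k\le N}(1+a_k\zeta).$$
The Poisson generating function yields
$$\mathbb E\hat q(\zeta)=e^{\zeta^2/2+\sqrt K\mu\zeta},\qquad \mathbb E|\hat q(\zeta)|^2=\exp\{y^2-u^2+2y\sqrt K\mu+|\zeta|^2\mathbb E\xi_1^2\}.$$
Plancherel's identity at $y=\pm1$ and the Cauchy–Schwarz inequality now give
$$\mathbb E\|q\|_1^2\le\mathbb E\int q(x)^2e^{2|x-\sqrt K\mu|}\,dx\le C\gamma^{-1/2}.\tag{S1}$$
Hence Fubini's theorem applies, and uniqueness of Fourier transforms shows that $\mathbb Eq=\varphi(\cdot-\sqrt K\mu)$.

Let $q_-=q_+-q$. Since $\int q=1$, we have $\|q_+/\int q_+-q\|_1=2\int q_-$. The total variation distance in the lemma is therefore at most $\mathbb E\int q_-$.

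**Step 2: a good event.** Put $h=B/\sqrt K$ and $t=c_0\gamma h^{-1/3}$, with a small universal constant $c_0$ chosen in Step 4. If $t<1$, the lemma is trivial for large $C$. So assume $t\ge1$, which implies $h\le1$.

The compound Poisson sum $\sum a_k^2$ has mean at most $1-\gamma$. Its variance and its jumps are at most $h^2$. Bernstein's inequality gives
$$\Pr(v^2<\gamma/2)\le e^{-c'\gamma^2/h^2}.$$
By (S1) and Cauchy–Schwarz, this event contributes at most $\varrho/2$ to $\mathbb E\int q_-$. From now on, assume $v^2\ge\gamma/2$.

**Step 3: tails.** For every real $y$,
$$q(x)=\frac1{2\pi}\int e^{-\zeta x}\hat q(\zeta)\,du.\tag{S2}$$
From $|1+a\zeta|^2\le\exp(2ay+a^2|\zeta|^2)$ we get $|\hat q(\zeta)|\le\exp(\Gamma y+y^2-v^2u^2/2)$. Taking $y=(x-\Gamma)/2$ in (S2) yields
$$|q(x)|\le v^{-1}e^{-(x-\Gamma)^2/4}.\tag{S3}$$

**Step 4: positivity near $\Gamma$.** Write $\hat q(\zeta)=e^{\Gamma\zeta+v^2\zeta^2/2}\mathcal R(\zeta)$, where
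$$\mathcal R(\zeta)=\prod_{k\le N}(1+a_k\zeta)\,e^{-a_k\zeta+a_k^2\zeta^2/2}.$$
Let $|x-\Gamma|\le t$ and take $y=(x-\Gamma)/v^2$ in (S2). With an expectation over $G\sim N(0,1)$ only,
$$q(x)=v^{-1}\varphi\{(x-\Gamma)/v\}\ \mathbb E_G\,\mathcal R(y+iG/v).\tag{S4}$$

We have $\max|a_k|\le h$ and $\sum|a_k|^3\le h$. Both $|y|$ and $1/v$ are at most $2t/\gamma=2c_0h^{-1/3}$. Hence $\zeta=y+iG/v$ satisfies
$$h|\zeta|^3\le8c_0^3(1+|G|)^3.$$
Whenever the right side is at most $1/8$, each $|a_k\zeta|$ is at most $1/2$, and Taylor's theorem gives $|\log\mathcal R(\zeta)|\le h|\zeta|^3$.

For arbitrary $G$, use $|1+a\zeta|^2\le(1+ay)^2\exp\{a^2u^2/(1+ay)^2\}$. For small $c_0$, this gives
$$|\mathcal R(\zeta)|\le\mathcal R(y)\exp(Ch|y|u^2)\le2\exp(Cc_0^3G^2)\le2e^{G^2/4}.$$
These bounds depend only on $c_0$ and $G$. By dominated convergence, a small universal $c_0$ places the real number $\mathbb E_G\mathcal R$ in $[1/2,3/2]$.

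Thus $q>0$ on $|x-\Gamma|\le t$, and (S3) gives $\int q_-\le C\gamma^{-1/2}e^{-t^2/4}\le\varrho/2$. This proves the first claim. The second follows from (S3) and (S4), because the conditional density of $W$ is at most $q_+$. ∎

### S1.2 Gaussianization of an estimator (Theorem 2)

The variable $\sqrt m(\hat\psi_m-\Psi)$ is always $O(\sqrt m)$, and is at most $L^{C_0}$ in absolute value w.o.p. Truncating it at $L^{C_0}$ therefore changes its first two moments negligibly. Hoeffding's inequality shows that, w.o.p.,
$$\sqrt m\,|\tilde\psi-\mathbb E\hat\psi_m|\le1/L,\qquad |m\tilde V-m\operatorname{Var}\hat\psi_m|\le1/L.$$
This proves (b). Condition on such a pilot sample. The event $N>K+K_0$ is negligible, so we may argue as if there were infinitely many batches.

The $\xi_k$ are i.i.d., and their truncation is inactive w.o.p. Up to a negligible term, their mean is $\sqrt m(\mathbb E\hat\psi_m-\tilde\psi)/\hat\sigma$. Also,
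$$\hat\sigma^2\,\mathbb E\xi_1^2\le m\operatorname{Var}\hat\psi_m+L^{-2}\le\hat\sigma^2-1/L.$$
Since $3/L\le\hat\sigma^2\le C_0+1$, Lemma 1 applies with $\gamma\ge c'/L$ and $B\le CL^{C_0+1/2}$. Then $\gamma^2(K/B^2)^{1/3}\ge c'L^4$, so $\varrho$ is negligible.

Consequently the conditional law of $T=\tilde\psi+\hat eW$ is within negligible distance of $N(\mathbb E\hat\psi_m,\hat e^2)$. The same inequalities hold when $\hat\sigma^2=C_0+1$. This proves (a).

For (c), we have $\hat\sigma^2(1-\mathbb E\xi_1^2)=O(1/L)$ and $\operatorname{Var}(\sum a_k^2)\le B^2/K\to0$. Hence $\hat\sigma v=o_p(1)$, and Lemma 1 gives $\hat\sigma(W-\Gamma)=o_p(1)$. With overwhelming probability,
$$\hat\sigma\Gamma=K^{-1/2}\sum_{k\le N}\sqrt m\,(\hat\psi_m^{(k)}-\tilde\psi).$$
Replacing $N$ by $K$ changes the right side by a term whose mean square is at most
$$K^{-1}\{C_0\,\mathbb E|N-K|+L^{-2}\,\mathbb E(N-K)^2\}\to0.$$
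Dividing by $\sqrt{Km}$ and adding $\tilde\psi$ proves (c). ∎

### S1.3 Debiasing from a confidence bound (Theorem 3)

All batches below are disjoint and have size $m$.

**Step 1: localization.** Let $\tilde\psi$ be the median of the bounds from $\lceil L^2\rceil$ batches. By Hoeffding's inequality, $x_0=\sqrt m(\Psi-\tilde\psi)$ satisfies $|x_0|\le R$ w.o.p. Condition on such a value of $\tilde\psi$, and write $\psi_x=\tilde\psi+x/\sqrt m$.

We treat the case $\tilde\psi\ge1/2$, using $\Lambda_0$. If $\tilde\psi<1/2$, use $\Lambda_1$, subtract one from $\Psi$, $U$ and $\tilde\psi$, and replace $1-B_H$ by $B_H$ in (S5). The argument is otherwise unchanged.

**Step 2: an analytic estimating function.** For each new batch, draw $\lambda\sim\mathrm{Beta}(m,m)$. Independently for each observation, keep it with probability $\lambda$ and otherwise pass it through $\Lambda_0$. Let $H$ be the number kept, and let $U$ be the bound computed from the modified batch.

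Given $\lambda$, the modified batch is i.i.d. from $P_{\lambda,0}$. Therefore $|\Pr(U<\lambda\Psi)-\delta|\le\Delta$.

Given $(H,U)$, the variable $\lambda$ has the $\mathrm{Beta}(m+H,2m-H)$ law. Denote its distribution function by $B_H$. For real $|x|\le5R$, define the observable nondecreasing function
$$F(x)=\Pr(U<\lambda\psi_x\mid H,U)-\delta=1-B_H(U/\psi_x)-\delta.\tag{S5}$$
Then $|\mathbb EF(x_0)|\le\Delta$.

Both Beta parameters lie in $[m,2m]$, so the following standard facts hold uniformly in $H$.

- The mean lies in $[1/3,2/3]$, and the variance is at most $1/(12m)$.
- The mass outside $[1/7,6/7]$ is at most $e^{-c'm}$.
- The density is at most $C\sqrt m$. For each fixed $r$, it is at least $c_r\sqrt m$ within $r/\sqrt m$ of the mean.

If $U/\tilde\psi\notin[1/8,7/8]$, replace $F$ by the constant $F(0)$. This changes $F$ by at most $e^{-c'm}$.

Otherwise, continue $B_H$ as a polynomial. For complex $|x|\le5R$, we have $U/\psi_x=s+it$ with $s\in[1/9,8/9]$ and $|t|\le C/\sqrt m$. In this region,
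$$|B_H'(s+it)|\le B_H'(s)\,(1+81t^2)^{3m/2}\le C\sqrt m.$$
Integrating vertically gives $|B_H(s+it)|\le C$. Thus, in all cases, $F$ is analytic and bounded by $C$ on $|x|\le5R$. So is $f=\mathbb EF$.

**Step 3: the root of $f$.** With probability at least $3/4-1/12$, both
$$|U-\lambda\Psi|\le R/\sqrt m\qquad\text{and}\qquad|\lambda-\mathbb E(\lambda\mid H)|\le1/\sqrt m.$$
On this event, for all real $|x|\le5R$, the ratio $U/\psi_x$ is within $C/\sqrt m$ of the Beta mean. Hence
$$F'(x)=B_H'(U/\psi_x)\frac{|U|}{\psi_x^2\sqrt m}\ge c'.$$
Elsewhere $F'\ge0$. So $f'$ is bounded below by a positive constant on $[-5R,5R]$. For large $m$, $f$ has a unique root $x_*$ in this interval, and
$$|x_*-x_0|\le C(\Delta+e^{-c'm}).\tag{S6}$$

**Step 4: a series for the root.** Put $J=\lceil L^2\rceil$, $\eta=L^{-5}$ and $r=\sqrt\eta$. Form independent averages $\bar F_0,\dots,\bar F_J$ of copies of $F$. Use $\lceil L^{14}\rceil$ batches for $\bar F_1$ and $\lceil L^{12}\rceil$ batches for each of the others. The total sample size is $n\asymp mL^{14}$.

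By Cauchy's estimate, $F$ has a bounded derivative on $|x|\le4R$. Hoeffding's inequality on a net then gives, w.o.p.,
$$\max_j\sup_{|x|\le4R}|\bar F_j(x)-f(x)|\le\eta.\tag{S7}$$

Condition also on an $\bar F_0$ satisfying (S7). Let $\tilde x$ be its root in $[-3R,3R]$, and let $\tilde a=\bar F_0'(\tilde x)$. Then $|f(\tilde x)|$, $|\tilde x-x_*|$ and $|\tilde a-f'(\tilde x)|$ are all $O(\eta)$. In particular, $\tilde a\ge c'$. Define
$$g(y)=y-f(\tilde x+y)/\tilde a,\qquad g_j(y)=y-\bar F_j(\tilde x+y)/\tilde a.$$

Taylor's theorem gives $|g(y)|\le C(\eta+\eta r+r^2)\le C\eta$ on $|y|\le r$. By Rouché's theorem, $y-g(y)$ has exactly one zero in $|y|<r$, namely $y_*=x_*-\tilde x$. The residue theorem and integration by parts on $|y|=r$ give Lagrange's series
$$y_*=\frac1{2\pi i}\oint y\,\frac{1-g'(y)}{y-g(y)}\,dy=-\frac1{2\pi i}\oint\log\Big(1-\frac{g(y)}y\Big)dy=\sum_{j\ge1}\frac1{2\pi i\,j}\oint\Big(\frac{g(y)}y\Big)^jdy.$$

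**Step 5: estimating the series.** Replace $g_j$ by zero if its maximum modulus on $|y|=r$ exceeds $r/2$. By (S7), this has negligible probability. Since $g_j$ is bounded, $\mathbb Eg_j-g$ is negligible uniformly on the circle. Set
$$\hat y=\sum_{j=1}^J\frac1{2\pi i\,j}\oint\prod_{l=1}^j\frac{g_l(y)}y\,dy.$$
This is real, because each $g_l$ has real Taylor coefficients. Also $|\hat y|\le r$.

The factors are independent and have modulus at most $1/2$. The omitted tail of Lagrange's series is at most $2^{-J}$. Therefore $\mathbb E\hat y-y_*$ is negligible.

Let $\hat\psi=\tilde\psi+(\tilde x+\hat y)/\sqrt m$, truncated to $[-1,2]$. The truncation is inactive when both pilot steps succeed. By (S6), the bias of $\hat\psi$ is at most $C\Delta/\sqrt m$ plus a negligible term.

Finally, on (S7), the terms with $j\ge2$ in both series sum to $O(r(\eta/r)^2)=O(L^{-15/2})$. The terms with $j=1$ are $g_1(0)$ and $g(0)$. Using $\Delta\le L^{-7}$, we get, w.o.p.,
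$$\sqrt m\,(\hat\psi-\Psi)=-\{\bar F_1(\tilde x)-f(\tilde x)\}/\tilde a+O(L^{-7}).$$
The first term is an average of $\lceil L^{14}\rceil$ independent, bounded, centered variables. Hence $\hat\psi$ is concentrated at sample size $n\asymp mL^{14}$. ∎

### S1.4 The equivalence (Theorem 1 and Corollary 1)

Whenever we apply Theorem 2 or 3 to a given sample, we use the largest batch size $m$ that the sample allows.

**(1) implies (2).** Given binary data, create the scores $S=1-Z+V$, with independent $V\sim\mathrm{Unif}(0,1)$. Then
$$\mathcal E_\tau=\tau\mathcal E\quad(0\le\tau\le1),\qquad \mathcal E_\tau=(2-\tau)\mathcal E+\tau-1\quad(1\le\tau\le2).$$
By Condition 2, this distribution belongs to $\mathcal P$. Moreover, $\Psi_\tau=a(\tau)+b(\tau)\Psi$ for known functions $a$ and $b$, with
$$b(\tau)=\min(\tau,2-\tau)_+\ge\min(\Psi_\tau,1-\Psi_\tau).$$

The miscoverage of the rule is thus $M=\hat a+\hat b\Psi$, with observable $\hat a$ and $\hat b\ge0$. Put $U=(\alpha-\hat a)/\hat b$. When $\hat b=0$, put $U=\infty$ if $\hat a\le\alpha$, and $U=-\infty$ otherwise. Then $\{\Psi\le U\}=\{M\le\alpha\}$, so the confidence error does not increase.

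Both $\Psi_{\hat\tau_j}$ tend to $\alpha$ in probability, so $\hat b$ is bounded away from zero with probability tending to one. Hence $U-\Psi=(\alpha-M)/\hat b=O_p(n^{-1/2})$.

**(2) implies (3).** Apply Theorem 3 with $m\asymp n/\log^{14}n$.

**(3) implies (4).** Apply Theorem 2(a) with the constant variance. Moving the Gaussian mean from $\mathbb E\hat\psi_m$ to $\Psi$ costs $\tilde O(n^{1/2-\kappa})$ in total variation. Since $Km/n\to1$, adding independent Gaussian noise raises the variance to exactly $(C_0+2)/n$.

**(4) implies (2).** Take $U=T_n+z\sigma/\sqrt n$.

The last three implications use no property of the model except Condition 3.

**(3) implies (1).** Run Algorithm 2. In the target population, $\Psi_\tau$ evaluated at $\tau=S$ is uniform on $[0,1]$. Since $w\le1/c$, a source score has miscoverage within $\epsilon/L$ of $\alpha-\epsilon$ with probability at least $c\epsilon/L$. The same holds for $\alpha+\epsilon$. So candidates of both kinds exist w.o.p.

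By concentration and a union bound, all estimates in step 2 are accurate to within $\epsilon/L$ w.o.p. Writing $\Psi_j=\Psi_{\hat\tau_j}$, we obtain
$$\Psi_1=\alpha-\epsilon+O(\epsilon/L),\qquad\Psi_2=\alpha+\epsilon+O(\epsilon/L).$$
Condition on such thresholds. Let $p_0\in(0,1)$ solve $(1-p_0)\Psi_1+p_0\Psi_2=\alpha$.

By Theorem 2(a) and $\hat\sigma^2\ge3/\log m$, at a total variation cost of $\tilde O(n^{1/2-\kappa})$ we may assume that $T_j=\Psi_j+\hat e_jG_j$. Here $G_1,G_2$ are independent standard normals, independent of $(\hat e_1,\hat e_2)$.

With overwhelming probability, $\hat e_j\le C/\sqrt n$ and $|T_j-\Psi_j|\le\epsilon/L$. Then $Q$ is strictly increasing on $[0,1]$, and $\hat p=1/2+O(1/L)$. On this event,
$$M\le\alpha\iff\hat p\le p_0\iff Q(p_0)\ge\alpha.$$
The last event has probability exactly $1-\delta$ under the Gaussian law. This gives the required confidence error.

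The equation $Q(\hat p)=\alpha$ also gives
$$\alpha-M=(1-\hat p)(T_1-\Psi_1)+\hat p\,(T_2-\Psi_2)+z\{(1-\hat p)^2\hat e_1^2+\hat p^2\hat e_2^2\}^{1/2}.\tag{S8}$$
Since $\Psi_2-\Psi_1=O(\epsilon)$, the rule is root-$n$.

**Efficiency.** Suppose the estimator in (3) is efficient. Its remainders in different batches are independent, with variance $o(1/m)$ and mean $o(n^{-1/2})$. Parts (b) and (c) of Theorem 2 therefore give
$$\sqrt n(T-\Psi)=\mathbb G_nD+o_p(1),\qquad\sqrt n\,\hat e=\|D\|_2+o_p(1).$$
So $T+z\hat e$ is efficient, and equation (2) bounds its confidence error.

For the rule, Condition 1 and monotonicity in $\tau$ give $\|D_\tau-D_{\tau_0}\|_2^2\le C|\Psi_\tau-\alpha|$. Apply the last display to each half-sample, which has size $(1/2+o(1))n$. Substituting into (S8), with $\hat p=1/2+o_p(1)$, gives the efficient expansion. ∎

**Proof of Corollary 1.** Statement (3) involves neither $\alpha$ nor $\delta$, which proves (a).

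For (b), use Theorem 2(a) with the constant variance, and let $z'=\Phi^{-1}(1-\delta/2)$. Up to a negligible term, the interval $T\pm z'\hat e$ has coverage
$$\Phi(z'+\beta/\hat e)-\Phi(-z'+\beta/\hat e)=1-\delta+O(n\beta^2).$$

For (c), add or subtract the two estimators supplied by (3). The result is concentrated and has bias $\tilde O(n^{-\kappa})$. Apply Theorem 2, which does not require Condition 3. ∎

### S1.5 Sparse models (Theorem 4)

**Upper bounds.** By Remark 2 and Section S1.4, it suffices to construct efficient concentrated estimators at sample sizes $m$ within a polylogarithmic factor of $n$. We need negligible bias in case (a), and bias $\tilde O(d/m)$ in case (b). Let $L=\log m$.

Put $p(x)=(1,x^\top)^\top$ and $\Sigma=\mathbb E[pp^\top\mid A=1]$. The eigenvalues of $\Sigma$ lie in $[c,1/c]$. Write $w=\theta_w^\top p$ and $\mathcal E=\theta_{\mathcal E}^\top p$. Both coefficient vectors have bounded Euclidean norm, and they solve $\Sigma\theta=\mu$ with
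$$\mu_w=\mathbb E[p\mid A=0],\qquad\mu_{\mathcal E}=\mathbb E[Zp\mid A=1].$$

We condition on the population labels. With overwhelming probability, every subsample below contains a constant fraction of each population.

Following Newey and Robins (2018), fit the two vectors on separate subsamples, each of size $\lceil m/L\rceil$. Call the estimation errors $e_w$ and $e_{\mathcal E}$. On the remaining data, compute
$$\hat\psi=\operatorname{mean}_{A=0}\hat{\mathcal E}(X)+\operatorname{mean}_{A=1}\hat w(X)\{Z-\hat{\mathcal E}(X)\}.$$
Given the fits, its bias is $-e_w^\top\Sigma e_{\mathcal E}$.

Let $\psi^\circ$ be the same expression with the true functions. It is efficient and concentrated, with a constant depending only on $c$. Linear forms in $p(X)$ are sub-Gaussian in both populations, because both densities are bounded. Let $\ell=2\lceil L^2\rceil$. By the Marcinkiewicz–Zygmund inequality, given the fits, the centered part of $\hat\psi-\psi^\circ$ has $L^\ell$ norm
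$$\tilde O(m^{-1/2})\,(|e_w|+|e_{\mathcal E}|+|e_w||e_{\mathcal E}|).$$
By Markov's inequality, any variable is at most three times its $L^\ell$ norm w.o.p. Hence $\hat\psi$, truncated to $[-1,2]$, is efficient and concentrated provided that, for some $\epsilon'>0$ and w.o.p.,
$$|e_w|+|e_{\mathcal E}|\le m^{-\epsilon'},\qquad|e_w^\top\Sigma e_{\mathcal E}|\le m^{-1/2-\epsilon'}.\tag{S9}$$

*Case (b).* For each nuisance function, minimize $\theta^\top\hat\Sigma\theta-2\theta^\top\hat\mu$ over vectors with at most $d$ nonzero slopes, where hats denote empirical versions. The error satisfies
$$e^\top\hat\Sigma e\le2e^\top(\hat\mu-\hat\Sigma\theta),$$
with $\theta$ the true vector. By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ and of $\hat\mu-\hat\Sigma\theta$ are $\tilde O(m^{-1/2})$ w.o.p. Since $e$ has at most $2d+1$ nonzero entries,
$$\{c-\tilde O(d/\sqrt m)\}\,|e|^2\le\tilde O(\sqrt{d/m})\,|e|.$$
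Because $a<1/2$, this gives $|e|=\tilde O(\sqrt{d/m})$ w.o.p. Thus (S9) holds, and the bias is $\tilde O(d/m)$.

*Case (a).* Divide each fitting sample into $J=\lceil L^2\rceil$ parts. Start from $\theta_0=0$ and, using part $j$, set
$$\theta_j=\theta_{j-1}+c(\hat\mu_j-\hat\Sigma_j\theta_{j-1}).$$
The errors satisfy $e_j=(I-c\Sigma)e_{j-1}+c\nu_j$, where $\nu_j$ is conditionally centered and $\|I-c\Sigma\|\le1-c^2$. In particular, $\mathbb Ee_J$ is negligible.

For fixed $u$, the moment inequality used above gives
$$\|u^\top\nu_j\|_\ell\le\tilde O(m^{-1/2})\,|u|\,(1+\|e_{j-1}\|_\ell).$$
Summing squares over coordinates gives $\|\nu_j\|_\ell\le\tilde O(\sqrt{k/m})(1+\|e_{j-1}\|_\ell)$. Since $b<1$, induction shows that $\|e_j\|_\ell$ stays bounded. Unrolling the recursion now yields
$$\|e_J\|_\ell=\tilde O(\sqrt{k/m}),\qquad\|u^\top e_J\|_\ell=\tilde O(m^{-1/2})\,|u|.$$

The two fits are independent, so we may take $u=\Sigma e_{\mathcal E}$ conditionally. This proves (S9). Independence also shows that $\mathbb E[e_w^\top\Sigma e_{\mathcal E}]$ is negligible. Finally, $\hat\psi$ has a bounded second moment and lies in $[-1,2]$ w.o.p., so truncation changes its mean negligibly.

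**Lower bound.** By the first implication in Section S1.4, it suffices to consider a root-$n$ CUB with confidence error $\Delta$. We may assume $\Delta\le(\log n)^{-7}$, since otherwise the claim holds. Theorem 3 gives a concentrated estimator based on $n'\asymp n\log^{14}n$ observations, with bias at most $C\Delta/\sqrt n$ plus a negligible term.

We bound this bias from below with a sparse mixture of the kind used by Cai and Guo (2017). Take $\pi=1/2$ and a uniform source distribution. For $\varepsilon\in\{-1,0,1\}^k$ with at most $d$ nonzero entries, define $P_\varepsilon$ by
$$w(x)=1+\varepsilon^\top x/\sqrt{n'},\qquad\mathcal E(x)=w(x)/2.$$
These distributions lie in the model for large $n$, because $d/\sqrt{n'}\to0$. They satisfy
$$\Psi(P_\varepsilon)=\frac12+\frac{|\varepsilon|^2}{2n'},\qquad\int\frac{dP_\varepsilon\,dP_{\varepsilon'}}{dP_0}=1+\frac{\varepsilon^\top\varepsilon'}{n'}.$$

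Draw $\varepsilon$ uniformly among the vectors with exactly $d$ nonzero entries, and let $\bar P$ be the resulting mixture of $P_\varepsilon^{\otimes n'}$. Let $\mathcal O$ be the size of the overlap of two independent supports. This hypergeometric variable is dominated in convex order by $\mathrm{Binomial}(d,d/k)$. Hence
$$1+\chi^2(\bar P\,\|\,P_0^{\otimes n'})\le\mathbb Ee^{\varepsilon^\top\varepsilon'}=\mathbb E(\cosh1)^{\mathcal O}\le e^{d^2/k}.$$
The total variation distance is therefore $O(d/\sqrt k)$.

Under both laws, the estimator lies within $\tilde O(1/\sqrt{n'})$ of $1/2$ w.o.p. Its two means thus differ by $\tilde O(d/\sqrt{kn'})$, which is $o(d/n')$ because $b>1$. The parameter values differ by $d/(2n')$. So the bias is at least $d/(5n')$ for large $n$. It follows that
$$\Delta\ge c'\,\frac{d\sqrt n}{n'}\asymp\frac{d}{\sqrt n\,\log^{14}n}.\qquad∎$$
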